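# Distributed Adaptive Resource Allocation from Arbitrary Initial States: Convex Costs, Digraphs, and Unknown Constant Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider distributed resource allocation over a fixed, strongly connected digraph whose links have unknown constant delays. We construct a time-invariant adaptive algorithm that converges to an optimal allocation from every initial state, provided that the local costs are closed, proper and convex and that a Karush–Kuhn–Tucker pair exists. Linear costs, nonsmooth costs and local convex constraints are thus allowed. Each agent uses its proximal map and the weights of its own links, but no information on the network size, spectrum or delays. The adaptive gains converge to a finite value, and averaged allocations have cost and feasibility errors $o(1/t)$. One proof covers continuous and discrete time. This removes the convexity conditions of Yue, Baldi, Cao, Li and De Schutter, which we show to hold only for quadratic costs with a common Hessian. A change of algorithm is necessary: both of their algorithms can diverge for strongly convex quadratic costs on a three-node path.**

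***Index Terms*—Resource allocation, adaptive systems, directed graphs, communication delays, initialization-free algorithms**

## I. Introduction

In resource allocation, a group of agents divides a fixed amount of resources so as to minimize the sum of their private costs. Economic dispatch in power networks is the standard example. A distributed algorithm for a large network should not need global information for its tuning. It should also converge from any state, so that it recovers from a fault or a change of topology without a coordinated restart.

What is known depends on the graph. On undirected graphs, initialization-free dynamics handle local constraints [2], and passivity-based consensus optimization tolerates unknown constant delays [3]. On weight-balanced digraphs, saddle-point dynamics can be unstable [4], and gains are commonly tuned using Laplacian eigenvalues [5]. On unbalanced digraphs, dual gradient tracking assumes strongly convex costs and a small step size [6]. For time-varying digraphs, the method of [7] allows merely convex costs but uses a growing number of communication rounds per iteration. The recent method of [8] needs strong convexity, doubly stochastic weights and zero initial auxiliary variables. Self-healing consensus optimization [9] permits arbitrary initial states, for smooth strongly convex costs and tuned parameters.

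Adaptation removes the need for tuning. Yue et al. [1] proposed directed-spanning-tree-based (DST-based) and node-based algorithms on weight-balanced digraphs. Their Theorems 1–2 give convergence from any initial state, with convergent gains, under convexity conditions that involve the graph. They leave open the relaxation of these conditions and the treatment of local bounds. Other adaptive designs treat nonsmooth convex costs by exact penalties [10], costs with locally Lipschitz gradients on unbalanced digraphs by topology balancing [11], and nonsmooth constrained problems on unbalanced digraphs by estimating a Laplacian eigenvector [12]. The parameter-free splitting method of [13] covers convex composite consensus problems, on undirected graphs and with initialized auxiliary variables.

To our knowledge, no earlier result on digraphs combines general convex costs, arbitrary initial states and bounded adaptive gains, even without delays. The difficulty is that, without strong convexity, the dynamics dissipates only velocities and constraint violations. Errors proportional to the distance from the optimum cannot be absorbed by the Peter-Paul inequality. We arrange the communication so that these errors become exact derivatives. Our contributions are the following.

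1) We give an adaptive algorithm that converges from every initial state for all closed proper convex costs admitting a Karush–Kuhn–Tucker (KKT) pair. The fixed digraph need only be strongly connected, and its links may have arbitrary unknown constant delays (Theorem 1).
2) All states and gains converge, and averaged allocations have errors $o(1/t)$. This holds for the flow and for an iteration with one exchange per step and locally chosen weights.
3) Convergence is exponential for piecewise linear-quadratic costs, and for smooth strongly convex costs, if the limiting gain exceeds a threshold independent of the costs (Corollary 1).
4) The conditions of [1] force quadratic costs with a common Hessian (Proposition 1). For the algorithms of [1], they cannot be replaced by ordinary strong convexity (Proposition 2).

Section II formulates the problem and analyzes the communication filters. Section III contains the algorithm and the main theorem, and Section IV examines the designs of [1]. Sections V and VI discuss limitations and conclude.

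## II. Preliminaries and Problem Formulation

### A. Signals and Filters

*Notations:* $|\cdot|$ is the Euclidean norm, $\mathbf 1\in\mathbb R^N$ is the vector of ones, and $[\cdot]_+=\max\{\cdot,0\}$. Kronecker products are suppressed. For $\rho\in\mathbb R^N$, $\lambda\in\mathbb R^n$ and $x=\mathrm{col}(x_1,\dots,x_N)\in\mathbb R^{Nn}$, we write $\rho\lambda=\rho\otimes\lambda$ and $\rho^Tx=\sum_i\rho_ix_i$. An $N\times N$ matrix $K$ acts as $K\otimes I_n$.

Fix $h\in[0,1]$. If $h=0$, time is continuous, $\xi'$ is the derivative of $\xi$, and differential relations hold almost everywhere. If $h>0$, time runs over multiples of $h$, and
$$\xi'(t)=\frac{\xi(t+h)-\xi(t)}h,\qquad \int_{t_1}^{t_2}\xi=h\sum_{t_1\le t<t_2}\xi(t).$$
In both cases, with $\xi^+=\xi+h\xi'$,
$$(\xi_1\xi_2)'=\xi_1\xi_2'+\xi_1'\xi_2^+,\qquad \big(\tfrac12|\xi|^2\big)'=\langle\xi,\xi'\rangle+\tfrac h2|\xi'|^2. \tag{1}$$
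The convolution $(K*\xi)(t)=\int_0^tK(t-\tau-h)\xi(\tau)\,d\tau$ satisfies
$$(K*\xi)'=K(0)\xi+K'*\xi=K(t)\xi(0)+K*\xi', \tag{2}$$
where each formula holds when the differentiated factor is locally absolutely continuous.

*Lemma 1:*

1) Let $V,m,g,\gamma\ge0$ satisfy $V'\le-m+g+\gamma V$, with $g,\gamma$ integrable. Then $V$ converges and $m$ is integrable. If $g=0$, then $V(t_2)+\int_{t_1}^{t_2}m\le e^{\int_0^\infty\gamma}V(t_1)$ for $t_2\ge t_1$.
2) If $\xi,\xi'\in L^2$, then $\xi\to0$.

*Proof:* The solution of $\Gamma'=\gamma\Gamma$, $\Gamma(0)=1$, is nondecreasing and at most $e^{\int_0^\infty\gamma}$. Integrating $(V/\Gamma)'\le(g-m)/\Gamma^+$ gives 1). In 2), both $|\xi|^2$ and its derivative are integrable. ∎

A *transient* is an exponentially decaying signal. We write $\mathcal S[\xi]$ for any signal of the form $K*\xi+\text{transient}$, where the kernel $K$ decays exponentially. Different occurrences may denote different signals.

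*Lemma 2:* Let $K$ decay exponentially and put $\bar K=\int_0^\infty K$.

1) $\mathcal S[\mathcal S[\xi]]=\mathcal S[\xi]$.
2) $K*\xi+\text{transient}=\bar K\xi+(\mathcal S[\xi])'$.
3) If $\xi$ is locally absolutely continuous, then $K*\xi=\bar K\xi+\mathcal S[\xi']$ and $K*\xi'=(\mathcal S[\xi])'$.
4) Given a signal $\mathcal S[\xi]$, let $W'=-bW+|\xi|^2$, with $b\in(0,1)$ small enough and $W(0)$ large enough. Then $|\mathcal S[\xi]|^2\le CW$. The amplitude of the transient affects only the choice of $W(0)$.

*Proof:* Convolution preserves exponential decay, which gives 1). Every transient $g$ is the derivative of the transient $-\int_t^\infty g$. Statements 2) and 3) now follow by applying (2) to $K$ and to the kernel $-\int_t^\infty K$. Statement 4) follows from the Cauchy–Schwarz inequality. ∎

### B. Algebraic Graph Theory

Let $\mathcal G$ be a digraph on $N\ge2$ nodes. An edge $j\to i$ has a constant delay $\tau_{ij}\ge0$, which is a multiple of $h$ if $h>0$. It also has a weight $w_{ij}>0$ known to the receiver and a weight $\tilde w_{ij}>0$ known to the sender. Both weights are zero for non-edges. Put $\bar\tau=\max\tau_{ij}$, and define the delayed Laplacians
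$$\begin{aligned}(\mathcal Lp)_i(t)&=\sum_jw_{ij}\big(p_i(t)-p_j(t-\tau_{ij})\big),\\ (\mathcal Mz)_i(t)&=\sum_j\tilde w_{ji}z_i(t)-\sum_j\tilde w_{ij}z_j(t-\tau_{ij}).\end{aligned} \tag{3}$$
The *network* means the graph with its weights and delays. An initial condition is a history on $[-\bar\tau,0]$, continuous if $h=0$.

*Assumption 1:* $\mathcal G$ is strongly connected, and $h\sum_jw_{ij}<1$ and $h\sum_j\tilde w_{ji}<1$ for all $i$.

*Remark 1:* The inequalities hold automatically if $h=0$. They hold for every $h\le1$ if $w_{ij}=1/(1+\deg_{\rm in}i)$ and $\tilde w_{ij}=1/(1+\deg_{\rm out}j)$ on the edges. On a weight-balanced digraph one may take $\tilde w=w$. Then $\mathcal M=\mathcal L$, and only incoming weights are needed.

*Lemma 3:* Under Assumption 1, there are positive vectors $\pi_0,\rho_0\in\mathbb R^N$ such that the following hold for every initial condition and every locally bounded measurable input $\xi$.

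1) If $p'=\xi-\mathcal Lp$, then $p=\mathbf 1\lambda_0+\mathcal S[\xi]$ with $\lambda_0'=\pi_0^T\xi$, and $p'=\xi+\mathcal S[\xi]$.
2) If $z'=\xi-\mathcal Mz$, then $z=\rho_0\sigma_0+\mathcal S[\xi]$ with $\sigma_0'=\mathbf 1^T\xi$, and $z'=\xi+\mathcal S[\xi]$. If $\xi$ is locally absolutely continuous, also $z'=\rho_0\mathbf 1^T\xi+\mathcal S[\xi']$.

The kernels and decay rates depend only on the network and $h$.

*Proof:* We recall the usual contraction argument for delayed consensus, cf. [14]. Consider $p'=-\mathcal Lp$ with $n=1$. Constant multiples of $\mathbf 1$ are solutions, and nonnegative histories give nonnegative solutions. If $p\ge0$ on $[t-\bar\tau,t]$, then afterwards
$$p_i'\ge-\Big(\sum_kw_{ik}\Big)p_i+w_{ij}p_j(\cdot-\tau_{ij})$$
on every edge. Integration along directed paths gives constants $T>\bar\tau$ and $\delta_0\in(0,1)$ such that $p_i\ge\delta_0p_j(t)$ on $[t+T-\bar\tau,t+T]$ for all $i,j$.

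For a general solution, apply this to $p-\inf p$ and $\sup p-p$, with the extrema taken over all nodes and the window $[t-\bar\tau,t]$. The range over a window shrinks by the factor $1-\delta_0$ every $T$ time units. Hence the fundamental matrix $\Phi$, defined by zero history and $\Phi(0)=I$, converges exponentially to a matrix $\mathbf 1\pi_0^T$. The same lower bound gives $\pi_0>0$. Moreover, $\Phi'=-\mathcal L\Phi$ decays exponentially.

The fundamental matrix for $\mathcal M$ is the transpose of that of the transposed system, as one sees from its Laplace or $z$-transform. The transposed system is of the first type on the reversed digraph. So this matrix converges exponentially to $\rho_0\mathbf 1^T$ with $\rho_0>0$, and its derivative decays exponentially.

In either case the solution is $\Phi(t)$ times the initial value, plus $\Phi*(\xi+\xi_0)$. Here $\xi_0$ collects the terms that refer to negative times and vanishes after $\bar\tau$. Split $\Phi$ into its limit and its decaying part, and use (2). ∎

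### C. Problem Statement

Agent $i$ holds a resource $d_i\in\mathbb R^n$ and a cost $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. With $D=\mathrm{col}(d_1,\dots,d_N)$ and $d=\mathbf 1^TD$, the problem is
$$\min_x\ f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{subject to}\quad\mathbf 1^Tx=d. \tag{4}$$
A local constraint is included by adding its indicator function to $f_i$.

*Assumption 2:* Each $f_i$ is closed, proper and convex, and there exists a *KKT pair* $(x^*,y^*)\in\mathbb R^{Nn}\times\mathbb R^n$:
$$-\mathbf 1y^*\in\partial f(x^*),\qquad\mathbf 1^Tx^*=d. \tag{5}$$

Such an $x^*$ solves (4). Neither $x^*$ nor $y^*$ needs to be unique. For finite-valued convex costs, a KKT pair exists whenever (4) has a solution.

For $\kappa_1>0$, let
$$F_i(\xi)=\min_{x_i}\Big\{f_i(x_i)+\frac{|x_i-\xi|^2}{2\kappa_1}\Big\}$$
be the Moreau envelope, and let the proximal map $J_i(\xi)$ be the minimizer. We use the following standard facts [15]. The map $J_i$ is nonexpansive, and $x_i=J_i(\xi)$ if and only if $(\xi-x_i)/\kappa_1\in\partial f_i(x_i)$. The gradient $\nabla F_i(\xi)=(\xi-J_i(\xi))/\kappa_1$ is $1/\kappa_1$-Lipschitz. With $J$ the blockwise map, the first part of (5) reads $x^*=J(x^*-\kappa_1\mathbf 1y^*)$.

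### D. Primary Analysis

A primal-dual method must collect the constraint violation and distribute a multiplier. We use two consensus stages for each task. Let $v$ be a continuously differentiable tentative allocation, and put $u=v'$ and $s=\mathbf 1^Tv-d$. The first cascade, followed by a local low-pass filter, is
$$z'=v-D-\mathcal Mz,\qquad\zeta'=z'-\mathcal M\zeta=:e,\qquad q'=e-q. \tag{6}$$
Given a continuous input $a$, the second cascade is
$$p'=a-\mathcal Lp,\qquad y'=p'-\mathcal Ly. \tag{7}$$

*Lemma 4:* Under Assumption 1, there are positive vectors $\pi,\rho$, vectors $k,l\in\mathbb R^N$ with $k_i+l_i\ge1$, and constants $b\in(0,1)$ and $C$, depending only on the network and $h$, with the following property. Along every solution of (6)–(7), there are signals $\varphi,\psi\in\mathbb R^{Nn}$, $\lambda,\chi\in\mathbb R^n$ and $U,A\ge0$ such that
$$e=\rho(s+l^Tu)+\varphi', \tag{8}$$
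$$y=\mathbf 1(\lambda+\chi)+k\lambda'+\psi',\qquad\lambda'=\pi^Ta, \tag{9}$$
$$U'=-bU+|u|^2,\qquad A'=-bA+|a|^2, \tag{10}$$
$$\begin{gathered}|e-\rho s|+|q-\rho s|\le C\sqrt U,\qquad|\varphi|\le C(|s|+\sqrt U),\\|y-\mathbf 1\lambda|+|\chi|+|\psi|\le C\sqrt A.\end{gathered} \tag{11}$$

*Proof:* By Lemma 3, $z'=\rho_0s+\mathcal S[u]$. Put $\rho=(\mathbf 1^T\rho_0)\rho_0$. In the second stage, the input $\rho_0s$ contributes $\rho s+\mathcal S[u]$ to $e$, since $s'=\mathbf 1^Tu$. The input $\mathcal S[u]$ contributes $\mathcal S[u]$. Thus $e-\rho s=\mathcal S[u]$. The identity
$$(q-\rho s)'=-(q-\rho s)+(e-\rho s)-\rho\mathbf 1^Tu$$
then gives $q-\rho s=\mathcal S[u]$.

Differentiating the representation of $\zeta$ in Lemma 3 gives $e=\rho_0\mathbf 1^Tz'+(\mathcal S[z'])'$. By Lemma 2, there are constant vectors $l,\rho_1$ with
$$\mathbf 1^Tz'=(\mathbf 1^T\rho_0)(s+l^Tu)+(\mathcal S[u])',\qquad\mathcal S[z']=\rho_1s+\mathcal S[u].$$
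This proves (8) with $\varphi=\rho_1s+\mathcal S[u]$.

Next, Lemma 3 gives $p=\mathbf 1\lambda_0+\hat p$, with $\lambda_0'=\pi_0^Ta$ and $\hat p=\mathcal S[a]$. For the last stage it gives
$$y=\mathbf 1(\pi_0^Tp+\text{const})+K*p'+\text{transient}$$
with an exponentially decaying $K$. Put $\chi=\pi_0^T\hat p$, $\pi=(\pi_0^T\mathbf 1)\pi_0$ and $\lambda=(\pi_0^T\mathbf 1)\lambda_0+\text{const}$, with the same constant. Since $p'=a+\mathcal S[a]$, we have $y-\mathbf 1\lambda=\mathcal S[a]$. Since also $p'=\mathbf 1\lambda_0'+\hat p'$, Lemma 2 gives
$$K*p'+\text{transient}=\bar K\mathbf 1\lambda_0'+(\mathcal S[a])'.$$
This proves (9) with $k=\bar K\mathbf 1/(\pi_0^T\mathbf 1)$ and $\psi=\mathcal S[a]$.

Replacing $(l,\varphi)$ by $(l+l_0\mathbf 1,\varphi-l_0\rho s)$ preserves (8), and a large constant $l_0$ ensures $k_i+l_i\ge1$. Finally, statement 4) of Lemma 2 gives (10)–(11). ∎

The numbers $k_i$ and $l_i$ act as unknown time offsets of agent $i$. The remaining errors are either common to all agents or derivatives of signals controlled by the residuals.

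## III. Distributed Adaptive Resource Allocation: Cascade-based Design

We close the loop with a proximal step and a proportional-integral multiplier update. For $\kappa_1,\kappa_2>0$, agent $i$ runs
$$\begin{aligned}
x_i&=J_i(v_i-\kappa_1y_i),& v_i'&=x_i-v_i=:u_i,\\
z_i'&=v_i-d_i-(\mathcal Mz)_i,& \zeta_i'&=z_i'-(\mathcal M\zeta)_i=:e_i,\\
q_i'&=e_i-q_i,& a_i&=\alpha_i^{-3}e_i+\alpha_i^{-2}q_i',\\
p_i'&=a_i-(\mathcal Lp)_i,& y_i'&=p_i'-(\mathcal Ly)_i.
\end{aligned} \tag{12a}$$
Its gain takes values in $[1,\infty)$ and follows
$$\begin{aligned}\alpha_i'&=\beta_i+\sum_jw_{ij}\big[\alpha_j(t-\tau_{ij})-\alpha_i(t)\big]_+,\\ \beta_i&=\kappa_2\big(\alpha_i^{-2}|u_i|^2+\alpha_i^{-4}|e_i|^2\big).\end{aligned} \tag{12b}$$
The formulas in (12a) can be evaluated in the order written. Over an edge $j\to i$, agent $j$ sends $\tilde w_{ij}z_j$, $\tilde w_{ij}\zeta_j$, $p_j$, $y_j$ and $\alpha_j$. The receiver uses these values as they arrive, without knowing their age.

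*Theorem 1:* Let Assumptions 1–2 hold. For any $\kappa_1,\kappa_2>0$ and any initial condition with $\alpha_i(0)\ge1$, algorithm (12) has a unique solution for all $t\ge0$, and:

1) $(x,y)\to(x^*,\mathbf 1y^*)$ for some KKT pair, and $x_i(t)\in\operatorname{dom}f_i$ at all times.
2) All other states converge. In particular, the gains converge to a common finite value $\alpha_\infty$.
3) The average $\hat x(t)=\frac1t\int_t^{2t}x$ satisfies
$$|f(\hat x(t))-f(x^*)|+|\mathbf 1^T\hat x(t)-d|=o(1/t).$$

*Proof:* The gains are nondecreasing for $t\ge0$. For $h=0$, (12) is a retarded equation with a locally Lipschitz right-hand side. Since $\alpha_i\ge1$, the right-hand side of (12a) grows at most linearly in the states other than $\alpha$. Given those states, the right-hand side of (12b) grows at most linearly in $\alpha$. So the solution is unique and global. The inclusion $x_i\in\operatorname{dom}f_i$ follows from the definition of $J_i$.

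Apply Lemma 4 to this solution and fix any KKT pair. In Steps 1–4, $C$ denotes constants depending only on the network, $h$ and $\kappa_1$.

**Step 1: Sizes of the signals.** Put $\varepsilon_i=1/\alpha_i$, $E=\mathrm{diag}(\varepsilon_i)$, $\varepsilon=\max_i\varepsilon_i\le1$, and
$$c=\pi^TE^3\rho,\qquad c_P=\pi^TE^2\rho,\qquad\gamma=\sum_i|\varepsilon_i'|/\sqrt{\varepsilon_i}.$$
The ratios $c/\varepsilon^3$ and $c_P/\varepsilon^2$ lie between positive constants. Because each $\varepsilon_i$ is nonincreasing,
$$\int_0^\infty\gamma\le2N,\qquad h\gamma\le N,\qquad0\le-c'\le C\gamma.$$
Define
$$r=s+l^Tu,\qquad\nu=\pi^T(E^3\varphi+E^2q),\qquad\mu=\lambda-\nu,\qquad R=|a|+\sqrt A.$$
Write $\tilde v=v-x^*$, $\tilde\lambda=\lambda-y^*$ and $\tilde\mu=\mu-y^*$. We measure the residuals and the distance from the KKT pair by
$$Q=c(|u|^2+U)+cc_P|s|^2+A,\qquad Z=|\tilde\mu|^2+c(|\tilde v|^2+U)+A.$$

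By (11), $|q'|=|e-q|\le C\sqrt U$, and so
$$|a|+|\nu-c_Ps|\le C(\varepsilon^3|s|+\varepsilon^2\sqrt U).$$
It follows that
$$\begin{gathered}|u|+\sqrt U\le C\varepsilon^{-3/2}\sqrt Q,\qquad|s|+|r|\le C\varepsilon^{-5/2}\sqrt Q,\\|a|+|\nu-c_Ps|\le C\sqrt{\varepsilon Q},\qquad R\le C\sqrt Q.\end{gathered} \tag{13}$$
Since $s=\mathbf 1^T\tilde v$, we also have $|s|+\sqrt U\le C\varepsilon^{-3/2}\sqrt Z$. Nonexpansiveness of $J$ gives $|u|\le2|\tilde v|+\kappa_1|y-\mathbf 1y^*|$. Therefore
$$|\nu|+R+|\tilde\lambda|+|y-\mathbf 1y^*|\le C\sqrt Z,\qquad|s|+|u|+\sqrt U\le C\varepsilon^{-3/2}\sqrt Z. \tag{14}$$
Finally, by (9) and (11), each of $\lambda'$, $\chi$, $\psi$, $\psi'$ and $y-\mathbf 1\lambda$ has norm at most $CR$.

**Step 2: The primal inequality.** The vector $g=-u/\kappa_1-y$ belongs to $\partial f(x)$, so
$$m:=\langle g+\mathbf 1y^*,x-x^*\rangle\ge0.$$
Put $\hat v=\tilde v+\kappa_1\psi=(x-x^*)-u+\kappa_1\psi$. By (9),
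$$\hat v'=u+\kappa_1\psi'=-\kappa_1\big(g+\mathbf 1y^*+\mathbf 1(\tilde\lambda+\chi)+k\lambda'\big).$$
Apply (1) to $|\hat v|^2$. Use the second expression for $\hat v'$ in its product with $x-x^*$, and the first elsewhere. As $\mathbf 1^T(x-x^*)=s+\mathbf 1^Tu$ and $h\le1$,
$$\Big(\frac{|\hat v|^2}{2\kappa_1}\Big)'\le-m-\frac{|u|^2}{2\kappa_1}-\langle s+\mathbf 1^Tu,\tilde\lambda\rangle-\langle k^T\tilde v,\lambda'\rangle+CR(|s|+|u|+R). \tag{15}$$

Two further terms compensate for the time offsets. The first satisfies
$$\langle k^T\tilde v,\tilde\lambda\rangle'\le\langle k^Tu,\tilde\lambda\rangle+\langle k^T\tilde v,\lambda'\rangle+CR|u|. \tag{16}$$
The second is built from
$$\begin{aligned}H_i&=F_i(v_i-\kappa_1\lambda)-\frac{\kappa_1}2|\lambda|^2+\langle y^*,\tilde v_i\rangle-f_i(x_i^*)\\&=\min_\xi\Big\{G_i(\xi)+\langle\tilde\lambda,\xi-v_i\rangle+\frac{|\xi-v_i|^2}{2\kappa_1}\Big\},\end{aligned} \tag{17}$$
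where $G_i(\xi)=f_i(\xi)-f_i(x_i^*)+\langle y^*,\xi-x_i^*\rangle\ge0$. The minimizer is $v_i+\bar u_i$, where
$$\bar u=J(v-\kappa_1\mathbf 1\lambda)-v,\qquad|\bar u-u|\le\kappa_1|y-\mathbf 1\lambda|\le C\sqrt A.$$
We have $\nabla F_i(v_i-\kappa_1\lambda)=-\bar u_i/\kappa_1-\lambda$. The Lipschitz bound on $\nabla F_i$ and (1) yield
$$\begin{aligned}H_i'&\le-\langle\tilde\lambda,u_i\rangle-\frac{\langle\bar u_i,u_i\rangle}{\kappa_1}+\frac{h|u_i|^2}{2\kappa_1}+\langle\bar u_i-hu_i,\lambda'\rangle\\&\le-\langle\tilde\lambda,u_i\rangle+CR(|u|+R).\end{aligned} \tag{18}$$
Now set
$$S=\frac{|\hat v|^2}{2\kappa_1}+\langle k^T\tilde v,\tilde\lambda\rangle+\sum_i(k_i+l_i-1)H_i.$$
The coefficients of the $H_i$ are nonnegative. Combining (15), (16) and (18) therefore gives
$$S'\le-m-\frac{|u|^2}{2\kappa_1}-\langle r,\tilde\lambda\rangle+CR(|s|+|u|+R). \tag{19}$$
Dropping $G_i$ in (17) gives $H_i\ge-\kappa_1|\tilde\lambda|^2/2$. Taking $\xi=x_i^*$ gives $H_i\le C(|\tilde v|^2+|\tilde\lambda|^2)$. By the Peter-Paul inequality,
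$$\frac{|\tilde v|^2}{8\kappa_1}-C(|\tilde\lambda|^2+|\psi|^2)\le S\le C(|\tilde v|^2+|\tilde\lambda|^2+|\psi|^2). \tag{20}$$

**Step 3: The Lyapunov inequality.** By (1), (8) and $\lambda'=\pi^T(E^3e+E^2q')$,
$$\mu'=cr-\omega,\qquad\omega=\pi^T\big((E^3)'\varphi^++(E^2)'q^+\big). \tag{21}$$
Relations (8), (11) and (14) give $|\varphi^+|+|q^+|\le C\varepsilon^{-3/2}\sqrt Z$. Also $|(\varepsilon_i^3)'|+|(\varepsilon_i^2)'|\le5\varepsilon_i|\varepsilon_i'|$. Hence $|\omega|\le C\gamma\sqrt Z$ and $h|\omega|^2\le C\gamma Z$.

By (13), $c^2|r|^2\le C\varepsilon Q$ and
$$c\langle\nu,r\rangle=cc_P|s|^2+cc_P\langle s,l^Tu\rangle+c\langle\nu-c_Ps,r\rangle\ge cc_P|s|^2-C\varepsilon Q.$$
Since $\tilde\mu=\tilde\lambda-\nu$, we obtain
$$\big(\tfrac12|\tilde\mu|^2\big)'\le c\langle\tilde\lambda,r\rangle-cc_P|s|^2+C\varepsilon Q+C\gamma Z. \tag{22}$$

Consider
$$V=\tfrac12|\tilde\mu|^2+cS+\frac{cU}{4\kappa_1}+A.$$
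By (14) and (20), $S^+\ge-CZ$, so $(cS)'\le cS'+C\gamma Z$. By (13), the last term of (19), multiplied by $c$, is at most $C\sqrt\varepsilon\,Q$. Moreover, $(cU)'\le c(|u|^2-bU)$ and $A'\le-bA+C\varepsilon Q$. On adding these estimates to (22), the terms $c\langle\tilde\lambda,r\rangle$ cancel. Thus
$$V'\le-cm-(\delta-C\sqrt\varepsilon)Q+C\gamma Z,\qquad\delta=b\min\{1,1/(4\kappa_1)\}. \tag{23}$$
Relations (14) and (20) also give $(\delta_1-C\varepsilon^3)Z\le V\le CZ$, with $\delta_1=\min\{1/2,1/(8\kappa_1)\}$. Hence there is $\alpha^\circ$, depending only on the network, $h$ and $\kappa_1$, such that
$$\tfrac{\delta_1}2Z\le V\le CZ,\qquad V'\le-\tfrac\delta2Q+C\gamma V\qquad\text{whenever }\min_i\alpha_i\ge\alpha^\circ. \tag{24}$$

**Step 4: The gains are bounded.** Suppose some gain is unbounded. By (12b), so are the gains of its out-neighbors. Strong connectivity then forces all gains to tend to infinity. Thus (24) eventually holds, and Lemma 1 shows that $Q$ is integrable.

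Let $\bar\alpha=\max_i\alpha_i$. For $t\ge\bar\tau$, all delayed gains are at most $\bar\alpha(t)$. If $h=0$, the sum in (12b) vanishes at every maximizing index. If $h>0$, Assumption 1 gives $\alpha_i^+\le\bar\alpha+h\beta_i$. In both cases $\bar\alpha'\le\max_i\beta_i$, and by (11),
$$(\log\bar\alpha)'\le\max_i\frac{\beta_i}{\alpha_i}\le\kappa_2\big(\varepsilon^3|u|^2+\varepsilon^5|e|^2\big)\le C\kappa_2Q.$$
So $\bar\alpha$ is bounded, a contradiction.

The gains therefore have finite limits. By (12b), $\alpha_j(\infty)\le\alpha_i(\infty)$ on every edge $j\to i$, so these limits coincide.

**Step 5: Convergence to a KKT pair.** The limit $\alpha_\infty$ may be smaller than $\alpha^\circ$, so we now use (23) instead of (24). Both $c$ and $c_P$ have positive limits. From here on, constants may depend on the trajectory.

Each $\beta_i$ is integrable, so $u,e\in L^2$. By (10), $U$ is integrable and tends to zero. By (11), $s,a\in L^2$. Hence $A$ is integrable and tends to zero, and $Q$ is integrable. Furthermore, $\bar u\in L^2$, $|\bar u'|\le2|u|+C|\lambda'|$ and $s'=\mathbf 1^Tu$. Lemma 1 gives
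$$\eta:=|\bar u|+|s|+\sqrt U+\sqrt A\to0. \tag{25}$$
In particular $\nu\to0$. Note also that $\eta\le C\sqrt Z$.

We next show that the indefinite terms of $V$ are negligible. Since $-\lambda-\bar u_i/\kappa_1\in\partial f_i(v_i+\bar u_i)$, convexity gives
$$0\le G_i(v_i+\bar u_i)\le\bar m_i:=-\langle\tilde\lambda+\bar u_i/\kappa_1,\tilde v_i+\bar u_i\rangle=-\langle\tilde\lambda,\tilde v_i\rangle+O(\eta\sqrt Z).$$
As $\sum_i\tilde v_i=s$, the sum of the nonnegative numbers $\bar m_i$ is $O(\eta\sqrt Z)$. Consequently each of $\bar m_i$, $\langle\tilde\lambda,\tilde v_i\rangle$ and, by (17), $H_i$ is $O(\eta\sqrt Z)$. Thus
$$V=\tfrac12|\tilde\mu|^2+\frac c{2\kappa_1}|\tilde v|^2+O(\eta\sqrt Z).$$
The Peter-Paul inequality now gives constants $C_1,C_2>0$ with
$$Z\le C_1V+C_2\eta^2. \tag{26}$$
Since $\eta$ is bounded, $0\le Z\le C_1(V+C_3)$ for some $C_3$. Apply Lemma 1 to $V+C_3$, using (23). It follows that $V$ converges, $Z$ is bounded and $m$ is integrable. This holds for every KKT pair.

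We finish with Opial's argument. The bounded trajectory $(v,\lambda)$ has a cluster point, which is a KKT pair by (25) and the continuity of $J$. Choose this pair as $(x^*,y^*)$. Then $Z$, and hence $V$, tends to zero along a sequence of times. Since $V$ converges, $V\to0$, and (26) gives $Z\to0$. Therefore $v\to x^*$, $y\to\mathbf 1y^*$ and $x=J(v-\kappa_1y)\to x^*$.

**Step 6: The remaining states and the rate.** By (21) and (1),
$$r=(\tilde\mu/c)'-(1/c)'\tilde\mu^++\omega/c.$$
Here $\tilde\mu\to0$, the function $1/c$ is nondecreasing and bounded, and $|\omega|$ is integrable. So $\int_0^tr$ converges. Since $v$ converges, so do $\int_0^ts$ and $\int_0^t(\mathbf 1^Tx-d)$.

By (11), $q\to0$ and $\varphi\to0$, and then (8) shows that $\zeta$ converges. Lemmas 2–3 give
$$z=\rho_0\sigma_0+\bar K(v-D)+\mathcal S[u],\qquad p=\mathbf 1\lambda_0+\mathcal S[a],$$
where $\bar K$ is constant, $\sigma_0'=s$, and $\lambda_0$ is an affine function of $\lambda$. Since $u,a\in L^2$, both $z$ and $p$ converge. This proves 2).

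Finally, convexity gives
$$0\le f(x)-f(x^*)+\langle y^*,\mathbf 1^Tx-d\rangle\le m.$$
By Jensen's inequality, the middle expression evaluated at $\hat x(t)$ lies between $0$ and $\frac1t\int_t^{2t}m=o(1/t)$. Also $\mathbf 1^T\hat x(t)-d=\frac1t\int_t^{2t}(\mathbf 1^Tx-d)=o(1/t)$. This proves 3). ∎

Economic dispatch with quadratic or linear costs and generator limits has piecewise linear-quadratic $f_i$. For such costs, a large limiting gain gives a faster rate.

*Corollary 1:* Under the assumptions of Theorem 1, suppose that either all $f_i$ are piecewise linear-quadratic, or all $f_i$ are strongly convex with locally Lipschitz gradients on $\mathbb R^n$. If $\alpha_\infty>\alpha^\circ$, with $\alpha^\circ$ as in (24), then $(x,y)$ converges exponentially. In particular, it suffices that one agent starts with $\alpha_i(0)>\alpha^\circ$.

*Proof:* Let $\mathcal K$ be the set of KKT pairs. We claim that, for large $t$,
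$$\operatorname{dist}((v,\lambda),\mathcal K)\le C\eta.$$
In the first case, the map $(v,\lambda)\mapsto(\bar u,s)$ is piecewise affine with zero set $\mathcal K$. By Robinson's theorem [16], the distance to the nonempty zero set of such a map is at most a constant times the norm of its value, whenever that norm is small enough.

In the second case, put $\bar x=v+\bar u$, so that $\nabla f(\bar x)-\nabla f(x^*)=-\mathbf 1\tilde\lambda-\bar u/\kappa_1$. Local Lipschitz continuity gives $|\tilde\lambda|\le C(|\bar x-x^*|+\eta)$. Strong convexity gives $|\bar x-x^*|^2\le C\eta(|\tilde\lambda|+|\bar x-x^*|)$. These two bounds prove the claim.

For large $t$, (24) holds with the same constants for all KKT pairs. By Lemma 1,
$$\sup_{\tau\ge t}Z(\tau)+\int_t^\infty Q\le CZ(t).$$
For the pair nearest to $(v(t),\lambda(t))$, the claim gives $Z(t)\le CQ(t)$. Hence $I(t)=\int_t^\infty Q$ satisfies $I\le-CI'$ and decays exponentially. Each late interval of length two therefore contains a time $t$ at which $Q(t)$ is exponentially small. All later values of $(x,y)$, and their limit, lie in a ball of radius $C\sqrt{Q(t)}$. ∎

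*Remark 2:* For closed proper convex costs, the existence of a KKT pair is also necessary for (12) to have a bounded solution. Indeed, the derivation of (25) uses only the boundedness of the gains. If $v$ and $y$ are bounded as well, any cluster point of $(v,\lambda)$ is a KKT pair.

*Remark 3:* Several ingredients have precedents. The use of two weight systems comes from push-pull methods such as [6]. Cascaded consensus filters appear in [17], and phase lead for non-strictly convex primal-dual dynamics in [18]. The law (12b) combines the idea of adaptive low-gain integral control [19] with extremum consensus on step sizes, as in [13]. The signals $U,A$ are the normalizing signals of robust adaptive control [20], and $H_i$ is a storage term of Popov type. The steps specific to this paper are the expansion (8)–(9), the compensation of its unknown offsets, and the convergence proof for every limiting gain.

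## IV. Limits of the DST-based and Node-based Designs

In this section $h=0$, there are no delays, $\mathcal G$ is strongly connected and weight-balanced, and auxiliary symbols are local to the section. The algorithms of [1] have the form
$$x'=-\kappa_1(\nabla f(x)+y),\qquad y'=x-D-\Upsilon y-\mathcal Lz,\qquad z'=\Upsilon y. \tag{27}$$
In the node-based design, $\Upsilon=\mathrm{diag}(\alpha_i+\alpha_i')\mathcal L$ and $\alpha_i'=\kappa_2|(\mathcal Ly)_i|^2$. In the DST-based design, $\Upsilon$ is the Laplacian with weights $a_{ij}w_{ij}$, and only the gains on tree edges adapt. On a tree edge $j\to i$ ending at a leaf, $a_{ij}'=\kappa_2|y_j-y_i|^2$.

For continuously differentiable costs, each of the conditions (7) and (30) of [1] implies
$$\langle x-\bar x,K(\nabla f(x)-\nabla f(\bar x))\rangle\ge0\quad\text{for all }x,\bar x, \tag{28}$$
with a symmetric $N\times N$ matrix $K$ whose kernel is spanned by $\mathbf 1$.

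*Proposition 1:* If the $f_i$ are continuously differentiable and (28) holds, then they are quadratic with a common Hessian.

*Proof:* First let the $f_i$ be smooth. By (28), the quadratic form $\xi\mapsto\langle\xi,K\nabla^2f(x)\xi\rangle$ is nonnegative. It vanishes at $\xi=\mathbf 1\xi_0$ for each $\xi_0\in\mathbb R^n$, so its gradient vanishes there. This gives $K\nabla^2f(x)\mathbf 1\xi_0=0$. Thus $\nabla^2f_i(x_i)=\nabla^2f_j(x_j)$ for $i\ne j$ and all $x_i,x_j$, which proves the claim.

In general, mollify each $f_i$. This preserves (28), and pointwise limits of quadratics with a common Hessian are again of this form. ∎

*Proposition 2:* Let $\mathcal G$ be the undirected path $2-1-3$ with unit weights, and let $n=1$ and $D=0$. For any $\kappa_1,\kappa_2>0$ and either design (with the tree rooted at node 1), there are strongly convex quadratic costs and an initial condition with positive gains for which $(x,y)$ in (27) is unbounded.

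*Proof:* Take $f_i(x_i)=b_ix_i^2/(2\kappa_1)$ with $b_3=b_2$, and give nodes 2 and 3 identical initial data. They then remain identical. Put $\Delta=y_1-y_2$.

In the node-based design, choose $\alpha_1(0)=4\alpha_2(0)$. This ratio persists, since $\mathcal Ly=(2\Delta,-\Delta,-\Delta)$. Set $G=9(\alpha_2+\alpha_2')$ and $(\theta_1,\theta_2)=(1/9,8/9)$.

In the DST-based design, choose $a_{12}=a_{13}=1$. Set $G=a_{21}=a_{31}$ and $(\theta_1,\theta_2)=(1,0)$.

In both cases, the initial gains can be chosen to keep $G(t)$ above any given constant. Let $\hat y=\theta_1y_1+\theta_2y_2$, $\eta=\Delta+z_1-z_2$ and $X=(x_1,x_2,\hat y,\eta)^T$. Substitution in (27) gives
$$X'=A_0X+B_0\Delta,\qquad\Delta'=C_0X+(d_0-G)\Delta,$$
where $B_0,C_0,d_0$ are constant and
$$A_0=\begin{pmatrix}-b_1&0&-\kappa_1&0\\0&-b_2&-\kappa_1&0\\\theta_1&\theta_2&0&\theta_2-2\theta_1\\1&-1&0&-3\end{pmatrix}.$$
As $G>0$, the solution is global. The characteristic polynomial of $A_0$ is
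$$\lambda(\lambda+3)(\lambda+b_1)(\lambda+b_2)+\kappa_1\big[(1+\theta_1\lambda)(\lambda+b_2)+(2+\theta_2\lambda)(\lambda+b_1)\big].$$
Write it as $\lambda^4+c_3\lambda^3+c_2\lambda^2+c_1\lambda+c_0$, and let $B=\max\{\kappa_1,27\}$.

First take $(b_1,b_2)=(0,B)$ in the node-based case and $(B,0)$ in the DST-based case. Then $c_3=B+3$ and $c_2=3B+\kappa_1$. The pair $(c_1,c_0)$ equals $\kappa_1(3+B/9,B)$ and $\kappa_1(3,2B)$, respectively. In both cases $c_1c_2<c_0c_3$. By the Routh–Hurwitz criterion and continuity, a quartic with all roots in the closed left half-plane satisfies $c_1c_2c_3\ge c_1^2+c_0c_3^2$. Hence $A_0$ has an eigenvalue with positive real part. This remains true when the zero coefficient $b_i$ is replaced by a small positive number, which we now do.

Choose $\sigma>0$ so that $A_1=A_0-\sigma I$ has an eigenvalue with positive real part and shares no eigenvalue with $-A_1$. The equation $A_1^TP+PA_1=I$ has a symmetric solution. Evaluating it on an unstable eigenvector shows that $P$ has a positive eigenvalue. For $W=X^TPX-\Delta^2$, the Peter-Paul inequality gives
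$$W'\ge2\sigma W+(2G-C)\Delta^2,$$
with $C$ independent of $G$. Choose initial data with $W(0)>0$ and gains that ensure $2G\ge C$. Then $W(t)\ge W(0)e^{2\sigma t}$, so $X$ is unbounded. Since $\eta'=-3\eta+x_1-x_2+3\Delta$, boundedness of $(x,y)$ would imply boundedness of $X$. ∎

## V. Discussions

[**On the comparison with the earlier designs**] Take $h=0$, zero delays and $\tilde w=w$ on a weight-balanced digraph. Theorem 1 then gives, for algorithm (12), the conclusions of Theorems 1–2 of [1] without their extra convexity conditions, whenever (4) has a solution. It also covers local bounds under Assumption 2. The step size $\kappa_1$ remains arbitrary, and the coefficients of the multiplier update stay bounded away from zero. The price is $4n+1$ scalars per message instead of $2n$, and a proximal evaluation instead of a gradient evaluation.

[**On recovery from faults**] The initial condition includes all auxiliary states and all messages in transit. Convergence therefore survives finitely many changes of costs, demands, links or delays, provided that the final problem satisfies Assumptions 1–2. The agents must know their current link weights, but no reset is needed.

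[**On the open problems**] The proof does not cover graphs or delays that keep changing. Because the gains never decrease, persistent disturbances may slow the multiplier update. The $o(1/t)$ rate concerns averages and has no explicit constant. We have not proved exponential convergence when $\alpha_\infty\le\alpha^\circ$.

## VI. Conclusions

We have given an adaptive algorithm for resource allocation on fixed, strongly connected digraphs with unknown constant delays. It converges from every initial state, with finite limiting gains, for all closed proper convex costs that admit a KKT pair. Two cascades of consensus filters reduce the network errors to terms that a Lyapunov function can absorb without strong convexity. The algorithms of [1] do not have this property, even for strongly convex quadratic costs.
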